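# Learning from Strongly Mixing Examples: The Hinge Loss Fails Where the Square Loss Succeeds

Claude

*Autonomous unpublished manuscript*

## Abstract

With the square loss, a kernel machine solves a linear inverse problem. With the hinge loss it solves a nonlinear one. For independent or polynomially mixing examples, both are consistent when the regularization parameter $\lambda$ is a suitable power of the sample size $\ell$. We show that they part ways just beyond polynomial mixing. For every $a<1$ we construct a universal kernel and a noise-free stationary sequence, with strong mixing coefficients $O(\exp(-\log^a n))$, on which the support vector machine infinitely often misclassifies 99% of new examples. This happens for every choice $\lambda=\ell^{-b}$, $b>0$, and also for the squared hinge, logistic and exponential losses. The loss is responsible: for strongly convex losses of quadratic growth, the clipped estimator is consistent for all $0<b<1$ and every stationary strongly mixing sequence. The latter fact follows from an operator Rosenthal inequality that needs no mixing rate once a vanishing part of the sample is discarded.

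**Keywords:** Statistical Learning, Inverse Problems, Support Vector Machines, Strong Mixing, Consistency.

## 1. Introduction

There are two standard explanations of why regularized kernel methods generalize. One is capacity control: the solution lies in a ball on which empirical errors converge uniformly. The other is stability. De Vito et al. (2005) identified regularized least squares with Tikhonov regularization of a discretized linear inverse problem, and deduced consistency for $\lambda=\ell^{-b}$, $0<b<1/2$. They asked whether their analysis extends to losses such as the hinge loss, whose inverse problem is nonlinear.

For independent examples, linearity makes no difference to consistency (Steinwart, 2005). For dependent examples the closest work is Steinwart et al. (2009). They prove that support vector machines are consistent with an a priori choice of $\lambda$ when the strong mixing coefficients decay polynomially. For a general ergodic sequence they obtain a choice that depends on the sequence, and Nobel (1999) shows that no algorithm handles all ergodic sequences. Other results under strong mixing, such as Sun and Wu (2010), also assume a rate. This leaves open whether the polynomial rate is needed by the algorithms or only by the proofs.

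In this paper we show that the answer depends on the loss. Our main result is that support vector machines and kernel logistic regression can fail for every power $\lambda=\ell^{-b}$, under mixing rates only slightly slower than polynomial. The sample in our example is separated with margin $\ell^{-o(1)}$, so margin bounds fail as well. We then show that the square loss, and its strongly convex relatives, need no rate at all.

Sections 2 and 3 fix the setting and recall the role of the noise level. Section 4 introduces the two families of losses. The results are stated and discussed in Section 5, and open problems are listed in Section 6. The proofs, with credit for the tools they borrow, are in the Appendix.

## 2. Learning from Dependent Examples

Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R$ be compact, and $Z=X\times Y$. The examples $z_t=(x_t,y_t)$, $t\in\mathbb Z$, form a strictly stationary sequence with marginal $\rho$. For two $\sigma$-fields, $\alpha$ denotes the supremum of $|\mathbf P(A\cap B)-\mathbf P(A)\mathbf P(B)|$ over events $A$ of the first and $B$ of the second. We write $\alpha(n)$ for this coefficient between $(z_t)_{t\le0}$ and $(z_t)_{t\ge n}$. The sequence is *strongly mixing* if $\alpha(n)\to0$.

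The training set is $\mathbf z=(z_1,\dots,z_\ell)$, with empirical measure $\rho_{\mathbf z}$. The hypothesis space $\mathcal H$ is the reproducing kernel Hilbert space of a continuous kernel $K$, with $K_x=K(\cdot,x)$ and $\kappa=\sup_x\|K_x\|_{\mathcal H}$. The kernel is *universal* if $\mathcal H$ is dense in $C(X)$.

A loss is a continuous function $V:\mathbb R\times Y\to[0,\infty)$, convex in the first variable. The expected risk is $I[f]=\int V(f(x),y)\,d\rho$, and $I^*$ is its infimum over measurable $f$. For a finite measure $\sigma$ on $Z$ let

$$J_\sigma(f)=\int V(f(x),y)\,d\sigma+\lambda\|f\|_{\mathcal H}^2 .$$

We denote its minimizer on $\mathcal H$ by $f^\lambda_\sigma$. The estimator is $f^\lambda_{\mathbf z}=f^\lambda_{\rho_{\mathbf z}}$. For $Y=\{\pm1\}$, the misclassification error is $\operatorname{err}(f)=\rho\{yf(x)\le0\}$.

## 3. Inverse Problems and the Noise Level

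Let $A$ be the inclusion of $\mathcal H$ into $L^2$ of the input distribution, $A_{\mathbf x}$ the sampling operator, and $g$ the regression function. For the square loss, De Vito et al. (2005) measure the discretization noise by

$$\delta=\|A_{\mathbf x}^*\mathbf y-A^*g\|_{\mathcal H}+\|A_{\mathbf x}^*A_{\mathbf x}-A^*A\| .$$

Their bound gives $\|Af_{\mathbf z}^\lambda-Af_\rho^\lambda\|=O(\delta/\lambda)$ for $\lambda\le1$. Lipschitz losses satisfy a bound of the same form, where $\delta$ is the sampling error of a subgradient of the risk.

Under strong mixing, the available estimate is

$$\mathbb E\,\delta^2\le \frac C\ell\Big(1+\sum_{n<\ell}\alpha(n)\Big).$$

If $\alpha$ decays polynomially, then $\delta/\lambda\to0$ for $\lambda=\ell^{-b}$ with $b$ small. If $\alpha$ decays more slowly than every power, this argument gives nothing for any $b>0$, whatever the loss. This is the regime we study.

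## 4. Two Families of Losses

We call a loss **monotone** if $Y=\{\pm1\}$ and $V(t,y)=\varphi(yt)$, where $\varphi$ is nonincreasing, $\varphi(0)>0$, and $\varphi(t)\le Ce^{-t/C}$ for $t\ge0$. The hinge, squared hinge, logistic and exponential losses are monotone.

We call a loss **of quadratic type** if $V(t,y)-\mu t^2$ is convex in $t$ for some $\mu\in(0,1]$, and $V(t,y)\le C(1+t^2)$. The square loss is of this type. So is the hinge or logistic loss plus $\mu t^2$, however small $\mu$ is.

For a loss of quadratic type, and for the hinge loss, some interval $[-M,M]$ contains a minimizer of $V(\cdot,y)$ for every $y$. We write $\bar f$ for $f$ clipped to this interval. Clipping does not increase the loss and does not change the sign. For these losses, $\inf_{\mathcal H}I=I^*$ when the kernel is universal.

The relevant difference is that a monotone loss charges nothing extra for very large values of the correct sign. It therefore gives no control of the $L^2$ residual.

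## 5. Regularization, Dependent Noise and Consistency

Table 1 summarizes the situation for universal kernels and $\lambda=\ell^{-b}$, $b>0$.

| Examples | Hinge loss | Losses of quadratic type (clipped) |
|---|---|---|
| Polynomially mixing | Consistent for small $b$ (Steinwart et al., 2009) | Consistent for $b<1$ |
| $\alpha(n)=O(e^{-\log^a n})$, $a<1$ | **Can fail for every $b$** (Theorem 1) | Consistent for $b<1$ |
| Strongly mixing, no rate | **Can fail for every $b$** (Theorem 1) | Consistent for $b<1$ (Theorem 4) |

*Table 1: Consistency of Tikhonov regularization under strong mixing.*

### 5.1 Inconsistency for Monotone Losses

The following is our main result.

**Theorem 1** *Let $0<a<1$ and $(1+a)/2<c<1$. There are a compact set $X\subset\mathbb R$, a continuous universal kernel on $X$, a stationary sequence in $X\times\{\pm1\}$ and sample sizes $\ell_k\to\infty$ with the following properties.*

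1. *$\alpha(n)\le C\exp(-\log^a n)$ for all $n$.*
2. *The label is a function of the input, so the Bayes error is zero.*
3. *For every monotone loss, the event*
$$\operatorname{err}(f_{\mathbf z}^\lambda)\ge0.99\quad\text{for all }\lambda\in\big[e^{-\log^2\ell},\,e^{-\log^c\ell}\big]$$
*has probability at least $1/3$ at $\ell=\ell_k$ for all large $k$. Almost surely it occurs for infinitely many $k$.*

We defer the proof to Appendix A and make three comments. First, the interval eventually contains every power $\ell^{-b}$. The statement is uniform in $\lambda$, so it covers data dependent choices in that interval.

Second, the condition $a<1$ is sharp for the failure of all powers. At $a=1$ the mixing is polynomial, and small powers are consistent for the hinge loss.

Third, the mechanism is as follows. The whole sample satisfies a few random parity checks. These are hidden behind checks of shorter duration, so that past and future remain nearly independent. A polynomial of norm $\ell^{o(1)}$ is at least $1$ wherever the checks hold, but equals $-1$ on most of the population. It takes huge positive values, which a monotone loss ignores. A vanishing fraction of the examples then steers the minimizer to this polynomial.

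### 5.2 Bounding the Residual for Losses of Quadratic Type

We now show that the loss is the cause of this failure. As in De Vito et al. (2005), we separate a deterministic step from a probabilistic one. Here the noise is measured only between a part of the sample and a part of the population.

Let $\hat\sigma\le\rho_{\mathbf z}$ and $\sigma\le\rho$ be positive measures, and $T=\int K_x\otimes K_x\,d\sigma$. By De Vito et al. (2004), there is a measurable $h(x,y)\in\partial V(f_\sigma^\lambda(x),y)$ with $\int hK_x\,d\sigma=-2\lambda f^\lambda_\sigma$. Define

$$\delta_0=\Big|\int V(f_\sigma^\lambda(x),y)\,d(\hat\sigma-\sigma)\Big|,\qquad
\delta_1=\Big\|(T+\lambda)^{-1/2}\int hK_x\,d(\hat\sigma-\sigma)\Big\|_{\mathcal H},$$

$$\delta_2=\Big\|(T+\lambda)^{-1/2}\int K_x\otimes K_x\,d(\hat\sigma-\sigma)\,(T+\lambda)^{-1/2}\Big\| .$$

**Theorem 2** *Let the loss be of quadratic type. If $\delta_2\le1/2$, then for every $f\in\mathcal H$*

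$$\frac\mu4\,\|f_{\mathbf z}^\lambda-f_\sigma^\lambda\|^2_{L^2(\sigma)}\le J_{\rho_{\mathbf z}}(f)-J_\sigma(f_\sigma^\lambda)+\delta_0+\frac{\delta_1^2}{\mu}.$$

The discarded mass enters only through the difference of the two functionals. It is not multiplied by a negative power of $\lambda$.

### 5.3 Evaluation of the Noise without a Mixing Rate

We write $|\cdot|_q$ for the Schatten $q$-norm.

**Theorem 3** *Let the examples be strongly mixing, let $\gamma>0$, and let $p$ be a positive multiple of $4$. There are non-random measures $\sigma_\ell\le\rho$, random measures $\hat\sigma_\ell\le\rho_{\mathbf z}$ and events $\Omega_\ell$, with $\sigma_\ell(Z)\to1$ and $\mathbf P(\Omega_\ell)\to1$, such that*

$$\Big(\mathbb E\,1_{\Omega_\ell}\Big|\int\Phi\,d(\hat\sigma_\ell-\sigma_\ell)\Big|_q^2\Big)^{1/2}
\le \ell^{\gamma}\left[\frac{\big|(\int\Phi^2d\sigma_\ell)^{1/2}\big|_q}{\ell^{1/2}}+\frac{(\int|\Phi|_q^q\,d\sigma_\ell)^{1/q}}{\ell^{1-1/q}}\right] \tag{1}$$

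*for $q\in\{2,p\}$ and every bounded measurable map $\Phi$ from $Z$ to the self-adjoint Hilbert–Schmidt operators on a separable real Hilbert space.*

Up to the factor $\ell^\gamma$, the right side is that of the noncommutative Rosenthal inequality for independent variables (Junge and Xu, 2008). Applying the scalar case to each coordinate of a bounded Hilbert space valued function $\xi$ gives

$$\mathbb E\,1_{\Omega_\ell}\Big\|\int\xi\,d(\hat\sigma_\ell-\sigma_\ell)\Big\|^2\le4\ell^{2\gamma-1}\int\|\xi\|^2d\sigma_\ell. \tag{2}$$

With $\xi=1$ and $\gamma<1/2$, we see that the discarded part of the sample vanishes in probability. The discarding occurs only in the analysis. The algorithm uses all the data.

### 5.4 Consistency and the Choice of the Parameter

Theorems 2 and 3 together give the counterpart of Theorem 1.

**Theorem 4** *Let the kernel be universal, the loss of quadratic type and the examples strongly mixing. If $\lambda_\ell\to0$ and $\lambda_\ell\ge\ell^{-b}$ for some $b<1$, then $I[\bar f_{\mathbf z}^{\lambda_\ell}]\to I^*$ in probability.*

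The loss $(1-yt)_++\mu t^2$ is classification calibrated (Bartlett et al., 2006). Hence adding any fixed multiple of $\|A_{\mathbf x}f\|^2$ to the support vector machine functional restores Bayes consistency for all strongly mixing sequences. Without this change, very strong regularization still works.

**Proposition 5** *The conclusion of Theorem 4 holds for the hinge loss if $\lambda_\ell\to0$ and $\lambda_\ell\log^2\ell\to\infty$.*

These results differ in kind from the impossibility theorem of Nobel (1999). That theorem applies to all algorithms and concerns the class of ergodic sequences. The sequence in Theorem 1 belongs to a class that least squares learns, with the same kernel and the same $\lambda=\ell^{-b}$, $b<1$.

## 6. Conclusions

Under strong mixing, the two explanations of generalization are not equivalent. Uniform convergence of margin errors can fail on balls of radius $\ell^{o(1)}$, and the support vector machine fails with it. The residual argument survives, for every power $b<1$.

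Several questions remain. For the hinge loss we have only located the critical size of $1/\lambda$ between $\log^2\ell$ and $\exp(\log^{1/2+o(1)}\ell)$. The exponent $1/2$ comes from Lemma 6, and asking whether that lemma can be improved is a question of the matrix rigidity type (Alman and Williams, 2017). Our kernel is built for the purpose, and we claim no failure for the Gaussian kernel in fixed dimension. Finally, losses such as the absolute loss belong to neither family.

## Appendix A. Proofs of the Main Results

### A.1 Inconsistency

We start from the fact that parity can be represented on most inputs by a polynomial of degree $O(\sqrt d)$ (Aspnes et al., 1994). We need a one-sided version. For $v=(v_1,\dots,v_{10})\in(\mathbb F_2^d)^{10}$, write $u\perp v$ if $u\cdot v_j=0$ for all $j$.

**Lemma 6** *Let $d\ge36$ and $R=d^{160\sqrt d}$. In some Euclidean space there are unit vectors $\psi(u)$, $u\in\mathbb F_2^d$, and vectors $\theta_v$ of norm at most $R$, such that $\langle\theta_v,\psi(u)\rangle\ge1$ whenever $u\perp v$. If the $v_j$ are linearly independent, then $\langle\theta_v,\psi(u)\rangle=-1$ for a fraction at least $0.999$ of all $u$.*

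**Proof** Let $n_j(u)$ be the number of coordinates where both $u$ and $v_j$ equal $1$, and $|v_j|$ the Hamming weight. Put

$$P_v(u)=\prod_{j=1}^{10}\ \prod_{\substack{o\text{ odd}\\ |o-|v_j|/2|\le3\sqrt d}}(n_j(u)-o),\qquad p_v=2P_v^2-1 .$$

If $u\perp v$, all $n_j(u)$ are even. Then $P_v(u)$ is a nonzero integer and $p_v(u)\ge1$.

On the other hand, $p_v(u)=-1$ unless all $n_j(u)$ are even or one of them leaves its window. For independent $v_j$ and uniform $u$, this has probability at most $2^{-10}+20e^{-18}<0.001$, by Hoeffding's inequality.

The polynomial $p_v$ has degree at most $\Delta=80\sqrt d$, and $|p_v|\le2d^\Delta$ on the cube. Let $\psi(u)$ be the normalized vector of the Walsh characters of degree at most $\Delta$. There are at most $(d+1)^\Delta$ of them. By Parseval's identity, $p_v=\langle\theta_v,\psi\rangle$ with $\|\theta_v\|\le2d^\Delta(d+1)^{\Delta/2}\le R$. ■

Next we build a sequence that satisfies parity checks for a long time and still mixes.

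**Construction of one stage.** Fix integers $20\le m<N$ with $m$ even, and put $\ell=2^N$ and $\varepsilon=2^{-m}$. Define lengths $l_0=1$ and $l_{s+1}=\lceil3l_s/2\rceil$, stopping at the first $l_S\ge m$.

Let $\tau_t\in\{0,\dots,N\}$, $t\in\mathbb Z$, be i.i.d. with $\mathbf P(\tau_t\ge j)=2^{-j}$. A *$j$-cell* is an interval $[t,t')$ between consecutive times with $\tau\ge j$. The $0$-cells are single times, and each $(j+1)$-cell is a union of $j$-cells. We define a family of intervals.

- For $j<N$ and $l\in\{l_0,\dots,l_S\}$, each nonempty intersection of a run of $l$ consecutive $j$-cells with a $(j+1)$-cell is an interval *of class $(j,l)$*. Intervals from different runs count as different even if they coincide as sets.
- For $l\in\{1,2\}$, each run of $l$ consecutive $N$-cells is an interval of class $(N,l)$.

Attach $\lceil m/l\rceil$ independent uniform vectors of $\mathbb F_2^d$ to each interval of class $(j,l)$. A vector is *active* at the times of its interval. Every time lies in exactly $l$ intervals of class $(j,l)$. The number $D$ of active vectors is therefore constant, and $Nm\le D=O(Nm\log m)$. We take $d=D+m$.

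Given all this, draw the $u_t$ independently, each uniform among the vectors orthogonal to all vectors active at $t$.

A time is *marked* if it is among the first $\varepsilon\ell$ times of its $N$-cell. Let $v$ consist of the first ten vectors attached to the class $(N,2)$ interval formed by this cell and the preceding one. The mark is $(v,+)$ at the first $\varepsilon\ell/2$ times of the cell and $(v,-)$ at the next $\varepsilon\ell/2$. The *stage* is the stationary sequence of the $u_t$ together with the marks. A given time is marked with probability at most $\varepsilon$.

**Lemma 7** *A stage has the following properties.*

(a) *The law of $u_t$ is within $2^{-m}$ of uniform in total variation.*

(b) *$\alpha(1)\le3D2^{-m/8}$, and $\alpha(n)\le2\exp(-\lfloor n/2\rfloor/\ell)$.*

(c) *There is an event, of probability tending to $1/e$ as $m\to\infty$, on which the following holds for some $v$ with linearly independent components. We have $u_t\perp v$ for all $t\in[1,\ell]$, and the marks in $[1,\ell]$ are exactly $\varepsilon\ell/2$ copies of each of $(v,+)$ and $(v,-)$.*

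**Proof** (a) The law of $u_t$ is invariant under $GL_d(\mathbb F_2)$. It gives mass at most $2^{D-d}=2^{-m}$ to the origin.

(c) Require that exactly one $t\in[1-\varepsilon\ell,\ell]$ has $\tau_t=N$, that it lies in $[1,\ell-\varepsilon\ell]$, and that the ten vectors in its mark are independent. The probability tends to $1/e$. On this event $[1,\ell]$ lies in the two $N$-cells that meet at $t$, where these vectors are active.

(b) If two times in $[1,n]$ have $\tau=N$, the stage from time $n$ on is determined by randomness independent of the stage up to time $0$. This gives the bound on $\alpha(n)$.

To bound $\alpha(1)$, call $t\le0$ the past and $t\ge1$ the future. Label each vector active at time $0$ by a *slot*, consisting of its class $(j,l)$, the position $i\in\{1,\dots,l\}$ of the cell of $0$ in its run, and its copy number. Let $w=(w_\beta)$ be the array of these $D$ vectors. It is uniform and independent of $\tau$.

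The past part of the interval of a given slot depends only on $(\tau_t)_{t\le0}$, as does the family of intervals contained in $(-\infty,-1]$. The future part depends only on $(\tau_t)_{t\ge1}$, as does the family of intervals contained in $[1,\infty)$.

Let $A$ be a past event and $B$ a future event of the stage. We modify them slightly.

- Intersect $A$ with the event that, for each $1\le j\le N$, the $j$-cell of $0$ contains at most $m/2$ of the $(j-1)$-cells meeting the past. These counts are geometric, so we lose probability at most $N2^{-m/2}$.
- Evaluate $B$ after erasing the future marks in the $N$-cell of $0$. This matters only if $0$ is marked.

The covariance of the two indicators changes by at most $N2^{-m/2}+2^{-m}$. The modified events are conditionally independent given $w$. Let $F(w)$ and $G(w)$ be their conditional probabilities. It remains to bound $\operatorname{Cov}(F,G)$.

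Order the classes lexicographically. The function $G$ does not depend on the slots of the lowest class $(0,1)$. To every other slot $\beta$ we assign a side, past or future, and at least $m/4$ slots of the preceding class, called its *masks*. On the assigned side, every mask will be active whenever $\beta$ is.

- Let $\beta$ have class $(j,l)$ with $l=l_s$, $s\ge1$, and position $i$. Put $l'=l_{s-1}$. If $i\le(l+1)/2$, choose the past and the slots of class $(j,l')$ with position $i'\ge i$. Otherwise choose the future and those with $l'-i'\ge l-i$. Since $l\le(3l'+1)/2$, at least $l'/4$ positions qualify. Each has $\lceil m/l'\rceil$ copies.
- Let $\beta$ have class $(j,1)$ with $j\ge1$. Choose the past and the slots of class $(j-1,l_S)$ with position $i'>l_S/2$. There are at least $m/2$ of them. On the modified event $A$, they cover the past part of the $j$-cell of $0$.

If $\beta'$ is a mask of $\beta$, the substitution $w_\beta\mapsto w_\beta+w_{\beta'}$ preserves the span of the active vectors at every time on the assigned side. It also preserves the marks on that side. Indeed, only slots of class $(N,2)$ occur in marks. Those in position $1$ occur only in the future and are assigned the past. Those in position $2$ occur only in the past, after the erasure, and are assigned the future. So the substitution leaves $F$ invariant if the side is the past, and $G$ invariant if it is the future.

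We finish with a Fourier argument of the kind used for relative property (T) (Shalom, 1999). Expand in the characters $(-1)^{\sum_\beta\xi_\beta\cdot w_\beta}$. The Fourier transform of the invariant function is invariant under $\xi_{\beta'}\mapsto\xi_{\beta'}+\xi_\beta$, for every mask $\beta'$. The set

$$\Xi_\beta=\{\xi:\ \xi_\beta\ne0,\ \xi_{\beta'}=0\text{ for all masks }\beta'\text{ of }\beta\}$$

has at least $2^{m/4}$ disjoint images under compositions of these maps. The squared Fourier mass of that function on $\Xi_\beta$ is thus at most $2^{-m/4}$. By Cauchy–Schwarz,

$$\sum_{\xi\in\Xi_\beta}|\hat F(\xi)\hat G(\xi)|\le2^{-m/8}.$$

Given $\xi\neq0$, take a slot $\beta$ of lowest class with $\xi_\beta\ne0$. Either the class is $(0,1)$ and $\hat G(\xi)=0$, or $\xi\in\Xi_\beta$. Hence $|\operatorname{Cov}(F,G)|\le D2^{-m/8}$, and (b) follows. ■

**Proof [of Theorem 1]** *Parameters.* Fix $a'$ with $a<a'<2c-1$. Stage $k\ge1$ has parameters $N_k$ and $m_k=2\lceil N_k^{a'}\rceil$. Let $\ell_k,\varepsilon_k,D_k,d_k$ be the associated quantities, and let $R_k,\psi_k,\theta_{k,v}$ be given by Lemma 6. As $N_k\to\infty$,

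$$\sqrt{N_k}\le\log R_k=o(N_k^c),\qquad \log(1/\varepsilon_k)=o(N_k^c). \tag{3}$$

Put $C_k^2=\sum_{j<k}2^{10d_j+1}R_j^4$ and $\ell_0=1$. Choose the increasing sequence $N_k$ inductively, so large that

$$3D_k2^{-m_k/8}\le2^{-k}e^{-(2\log\ell_k)^a},\qquad \varepsilon_k\ell_{k-1}\le2^{-k-10},\qquad 2^k(1+C_k)\le R_k^{1/4}. \tag{4}$$

*The kernel.* Let $U=\prod_k\mathbb F_2^{d_k}$, a Cantor set. Let $X$ be the disjoint union of $U$, isolated points $x^\pm_{k,v}$ (one for each possible mark), and a point $x_\infty$ to which these converge as $k\to\infty$. This space embeds in $\mathbb R$ as a compact set.

Let $\Psi_0$ be the feature map of a continuous universal kernel on $U$. Place the ranges of $\Psi_0,\psi_1,\psi_2,\dots$ in mutually orthogonal subspaces of a Hilbert space. Take further orthonormal vectors $e$ and $e^\pm_{k,v}$ orthogonal to all these subspaces. Define

$$\Psi(u)=\Psi_0(u)+\sum_k2^{-k}\psi_k(u_k),\qquad
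\Psi(x_{k,v}^\pm)=e\pm R_k^{-3}\big(\theta_{k,v}+R_ke^\pm_{k,v}\big),\qquad\Psi(x_\infty)=e .$$

The kernel $K(x,x')=\langle\Psi(x),\Psi(x')\rangle$ is continuous. Its space contains a dense subspace of $C(U)$ extended by zero, the indicator of each $x_{k,v}^\pm$, and the indicator of $X\setminus U$. So $K$ is universal.

*The examples.* Run the stages independently. Almost surely each time is marked by finitely many stages. If no stage marks $t$, put $z_t=((u_{k,t})_k,+1)$. Otherwise let $k$ be the largest stage marking $t$, with mark $(v,\pm)$, and put $z_t=(x^\pm_{k,v},\pm1)$. This gives a stationary sequence satisfying claim 2.

Strong mixing coefficients are subadditive over independent components (Bradley, 2005, Section 5). By Lemma 7(b) and (4), the stages with $\ell_k^2>n$ contribute at most $e^{-\log^an}$ to $\alpha(n)$. There are at most $\log_2n$ other stages, each contributing $O(e^{-\sqrt n/2})$. This proves claim 1.

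The events of Lemma 7(c) are independent across stages, with probabilities tending to $1/e$. By (4), a stage $j>k$ marks some time in $[1,\ell_k]$ with probability at most $2^{-k}$. Let $\mathcal E_k$ be the event that Lemma 7(c) holds for stage $k$ and no later stage marks a time in $[1,\ell_k]$. Then $\mathbf P(\mathcal E_k)\ge1/3$ for large $k$. By the two Borel–Cantelli lemmas, infinitely many $\mathcal E_k$ occur almost surely.

*The minimizer.* Assume that $\mathcal E_k$ holds, with vector $v$, and drop the index $k$ from $\ell,\varepsilon,R$. All estimates below are for large $k$ and uniform over the stated range of $\lambda$. We have $f^\lambda_{\mathbf z}=\langle\hat w,\Psi\rangle$, where $\hat w$ minimizes

$$J(w)=\frac1\ell\sum_{i=1}^\ell\varphi\big(y_i\langle w,\Psi(x_i)\rangle\big)+\lambda\|w\|^2 .$$

Let $s=\frac12(\Psi(x^+_{k,v})-\Psi(x^-_{k,v}))$ and $w_1=s/\|s\|^2$. Then $\frac12R^{-4}\le\|s\|^2\le\frac32R^{-4}$. The vector $w_1$ has margin exactly $1$ at $x^\pm_{k,v}$ and margin $0$ at the marked points of earlier stages. On $U$,

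$$\langle w_1,\Psi(u)\rangle=\Gamma\,\langle\theta_{k,v},\psi_k(u_k)\rangle,\qquad \Gamma=\frac{2^{-k}R^{-3}}{\|s\|^2}\ge\tfrac12R^{3/4}(1+C_k). \tag{5}$$

The vector $w_2=\sum_{j<k}\sum_{v',\pm}R_j^2e^\pm_{j,v'}$ is orthogonal to $w_1$ and has norm $C_k$. Its margin is $1$ at the marked points of earlier stages and $0$ elsewhere.

Every unmarked example satisfies $u_{k,i}\perp v$. So by (5) and Lemma 6, $w_1+\sqrt R\,w_2$ has margin at least $\sqrt R$ at every example other than $x^\pm_{k,v}$. For $t>0$ we get

$$J\big(t(w_1+\sqrt R\,w_2)\big)\le\varepsilon\varphi(t)+\varphi(t\sqrt R)+\lambda t^2\big(\|w_1\|^2+RC_k^2\big). \tag{6}$$

Write $\hat w=\hat t\,w_1+w^\perp$ with $w^\perp\perp w_1$. Then $\hat t=\langle\hat w,s\rangle$ is the mean of the margins at $x_{k,v}^+$ and $x_{k,v}^-$. Each of these points makes up a fraction $\varepsilon/2$ of the sample. By convexity,

$$J(\hat w)\ge\varepsilon\varphi(\hat t)+\lambda\hat t^2\|w_1\|^2+\lambda\|w^\perp\|^2. \tag{7}$$

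First use (6) with a fixed $t$ such that $\varphi(t)\le\varphi(0)/4$. By (3), its last two terms are $o(\varepsilon)$. Comparison with (7) gives $\varphi(\hat t)\le\varphi(0)/2$. Hence $\hat t\ge t_0>0$, with $t_0$ depending only on $\varphi$.

Now use (6) with $t=\hat t$. Comparison with (7) gives

$$\|w^\perp\|^2\le\varphi(t_0\sqrt R)/\lambda+\hat t^2RC_k^2\le\hat t^2R(1+C_k)^2,$$

because $\varphi(t_0\sqrt R)\,e^{\log^2\ell}\to0$ by (3). If $u\in U$ and $\langle\theta_{k,v},\psi_k(u_k)\rangle=-1$, then (5) gives

$$f_{\mathbf z}^\lambda(u)\le\hat t\,(1+C_k)\big(-\tfrac12R^{3/4}+\kappa R^{1/2}\big)<0,$$

although the label of $u$ is $+1$. By Lemmas 6 and 7(a), such points have probability at least $0.999-2^{-m_k}-\sum_j\varepsilon_j\ge0.99$ under $\rho$. ■

### A.2 The Residual

**Proof [of Theorem 2]** Let $u=f^\lambda_{\mathbf z}-f^\lambda_\sigma$ and $r^2=\|u\|_{L^2(\sigma)}^2+\lambda\|u\|_{\mathcal H}^2$. Pointwise, $V(f_{\mathbf z}^\lambda,y)\ge V(f_\sigma^\lambda,y)+hu+\mu u^2$. Integrating against $\hat\sigma$ and using $\int hK_x\,d\sigma=-2\lambda f_\sigma^\lambda$, we get

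$$\begin{aligned}J_{\hat\sigma}(f_{\mathbf z}^\lambda)&\ge J_{\hat\sigma}(f_\sigma^\lambda)+\int hu\,d(\hat\sigma-\sigma)+\mu\|u\|^2_{L^2(\hat\sigma)}+\lambda\|u\|_{\mathcal H}^2\\&\ge J_\sigma(f_\sigma^\lambda)-\delta_0-\delta_1r+\mu(1-\delta_2)r^2 .\end{aligned}$$

The left side is at most $J_{\rho_{\mathbf z}}(f_{\mathbf z}^\lambda)\le J_{\rho_{\mathbf z}}(f)$. Conclude with $\delta_1r\le\delta_1^2/\mu+\mu r^2/4$. ■

### A.3 The Noise

We use three published results.

- **Grothendieck's theorem** (Pisier, 2012, Section 2). A bilinear form $Q$ of norm at most $1$ on a pair of real $L^\infty$ spaces satisfies $|Q(\phi,\phi')|\le2\Lambda(\phi^2)^{1/2}\Lambda'(\phi'^2)^{1/2}$ for some states (positive normalized functionals) $\Lambda,\Lambda'$.
- **Yosida and Hewitt (1952).** A state on $L^\infty(\nu)$ is the sum of integration against a nonnegative function and a positive part carried by sets of arbitrarily small measure.
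- **Lieb and Thirring (1976).** For positive operators and integers $k\ge1$, $\operatorname{tr}(PP')^k\le\operatorname{tr}(P^kP'^k)$.

The covariance of two variables bounded by $1$ is at most $4\alpha$ in modulus. Summing Grothendieck's bound over coordinates gives, for random vectors of norm at most $1$ in a Hilbert space,

$$|\mathbb E\langle\xi,\xi'\rangle-\langle\mathbb E\xi,\mathbb E\xi'\rangle|\le8\alpha. \tag{8}$$

Inequalities of this kind go back to Dehling and Philipp (1982).

It suffices to prove (1) with $\ell^{5\gamma}$ in place of $\ell^\gamma$, for $\gamma\le1/8$. Fix an integer $m\ge4^{1/\gamma}$. Constants $C$ depend only on $m$ and $p$. On a probability space with measure $\nu$, put

$$\|\Phi\|_q=\Big(\int|\Phi|_q^q\,d\nu\Big)^{1/q},\qquad[\Phi]_q=\Big|\Big(\int\Phi^2d\nu\Big)^{1/2}\Big|_q,\qquad \mathcal N_n(\Phi)=\frac{[\Phi]_q}{n^{1/2}}+\frac{\|\Phi\|_q}{n^{1-1/q}}.$$

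An operator $R$ between $L^2$ spaces acts on $\Phi$ entrywise. Testing on a fixed vector shows that $\int(R\Phi)^2\le\|R\|^2\int\Phi^2$. Hence $[R\Phi]_q\le\|R\|\,[\Phi]_q$.

**Lemma 8** *For every $\eta>0$ there is $\alpha_0>0$ with the following property. Let $W_1,\dots,W_m$ have law $\nu$ and pairwise mixing coefficients at most $\alpha_0$. Put $\mathsf M\phi=\frac1m\sum_i\phi(W_i)$ and $\Pi\phi=\int\phi\,d\nu$. There is a set $G$ with $\nu(G)\ge1-\eta$ such that $E=(\mathsf M-\Pi)1_G$ satisfies*

$$\|E\|\le2m^{-1/2},\qquad\|E\Phi\|_p\le2m^{-1+1/p}\|\Phi\|_p+C[\Phi]_p .$$

**Proof** Choose $\vartheta\in(0,1]$ with $m^p(2\vartheta)^{2/p}\le m$. The form $Q(\phi,\phi')=\sum_{i\ne j}\operatorname{Cov}(\phi(W_i),\phi'(W_j))$ satisfies $Q(\phi,\phi)\le8\alpha_0m^2\Lambda(\phi^2)$ for a state $\Lambda$. Remove the set where the density of $\Lambda$ exceeds $2/\eta$, and a set of measure at most $\eta/2$ carrying its other part. Call the rest $G$. If $16\alpha_0m^2\le\eta\vartheta$, then

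$$Q(\phi,\phi)\le\vartheta\|\phi\|_2^2\quad\text{for }\phi\text{ supported in }G. \tag{9}$$

For such $\phi$ we have $\operatorname{Var}(\mathsf M\phi)\le2\|\phi\|_2^2/m$, which proves the first bound.

For the second, we may assume that $\Phi$ is supported in $G$. Put $x=\|\Phi\|_p$, $v=[\Phi]_p$ and $\theta=2/(p-2)$. Let $(e_i)$ be an eigenbasis of $\int\Phi^{p/2}d\nu$. Then $\langle e_i,\int|\Phi|^sd\nu\,e_i\rangle$ is the $s$-th moment of a probability measure on $[0,\infty)$. Interpolate the moment $p/2$ between the moments $2$ and $p$, and apply Hölder's inequality in $i$. This gives

$$\Big|\int\Phi^{p/2}d\nu\Big|_2^2\le v^{p\theta}x^{p(1-\theta)} .$$

Write $\Phi_i=\Phi(W_i)$. The Lieb–Thirring inequality, and (9) applied to the entries of $\Phi^{p/2}$, give

$$\sum_{i\ne j}\mathbb E|\Phi_i\Phi_j|_{p/2}^{p/2}\le\sum_{i\ne j}\mathbb E\operatorname{tr}\big(\Phi_i^{p/2}\Phi_j^{p/2}\big)\le\vartheta x^p+m^2v^{p\theta}x^{p(1-\theta)} .$$

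If the last term exceeds $\vartheta x^p$, then $\|\mathsf M\Phi\|_p\le x\le Cv$. Otherwise expand $\mathbb E\operatorname{tr}(\sum_i\Phi_i)^p$ into words. The $m$ pure words contribute $mx^p$. Every other word contains an adjacent product $\Phi_i\Phi_j$ with $i\ne j$, so it contributes at most $(2\vartheta)^{2/p}x^p$ by Hölder's inequality. Hence $\|\mathsf M\Phi\|_p\le(2m)^{1/p}x/m$. Finally, $\|\Pi\Phi\|_p\le v$. ■

**Lemma 9** *Let $\epsilon>0$, and let $(W_t)$ be stationary with $\alpha(1)\le\alpha_0$, where $\alpha_0$ corresponds to $\eta=\epsilon\gamma$. For $n=m^L$ there are $\chi_t\in\{0,1\}$, depending on $W_1,\dots,W_n$, such that $S\phi=\frac1n\sum_t\chi_t\phi(W_t)$ satisfies $\mathbb E\,S1\ge1-\epsilon$. Moreover $S=P+R$, where $P$ has rank at most $L^2$ and, for $q\in\{2,p\}$,*

$$\|R\|\le n^{2\gamma-1/2},\qquad\|R\Phi\|_q\le CLn^{2\gamma}\mathcal N_n(\Phi).$$

**Proof** For $0\le k<L$, apply Lemma 8 to $m$ consecutive blocks of length $m^k$. This gives $\mathsf M_k,\Pi_k,G_k,E_k$. Each $t$ lies in one block of each level $k$. Call that level bad if the block is outside $G_k$. Let $\chi_t=1$ if at most $\gamma L$ levels are bad. Markov's inequality gives $\mathbb E\,S1\ge1-\epsilon$.

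We have $S=\sum_{|\mathcal J|\le\gamma L}S_{\mathcal J}$, where $\mathcal J\subset\{0,\dots,L-1\}$. Here $S_{\mathcal J}$ is the ordered product whose $k$-th factor is $\mathsf M_k1_{G_k^c}$ for $k\in\mathcal J$ and $\mathsf M_k1_{G_k}$ otherwise. Define $R_{\mathcal J}$ by replacing every factor $\mathsf M_k1_{G_k}$ with $E_k$, and put $R=\sum_{|\mathcal J|\le\gamma L} R_{\mathcal J}$.

The factors $\mathsf M_k1_{G_k^c}$ are contractions for all norms involved. If $R_{\mathcal J}$ has $i\ge(1-\gamma)L$ factors $E_k$, Lemma 8 gives $\|R_{\mathcal J}\|\le(2m^{-1/2})^i$ and

$$\|R_{\mathcal J}\Phi\|_p\le(2m^{-1+1/p})^i\|\Phi\|_p+Ci(2m^{-1/2})^{i-1}[\Phi]_p .$$

There are at most $2^L$ sets $\mathcal J$, and $4^L\le n^\gamma$. This proves the bounds on $R$.

By telescoping, $S_{\mathcal J}-R_{\mathcal J}$ is a sum over $k\notin\mathcal J$. Its $k$-th term has the factors of $S_{\mathcal J}$ above level $k$, the rank one factor $\Pi_k1_{G_k}$ at level $k$, and the factors of $R_{\mathcal J}$ below. Fix $k$ and $j=|\mathcal J\cap[0,k)|$. The sums over the upper and lower parts of $\mathcal J$ then separate, and the total has rank at most one. There are at most $L^2$ pairs $(k,j)$. ■

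**Lemma 10** *Let $(U_t)$ be a stationary sequence in a Euclidean space with $\mathbb E\|U_1\|^2\le r$. For every $L\ge1$ and $\tau>0$ there are $0\le k<L$ and a non-random point $c$ such that the mean $\bar U$ of $U_1,\dots,U_{2^k}$ satisfies*

$$\mathbf P(\|\bar U-c\|>\tau)\le16\alpha(1)+\frac{8r}{L\tau^2}.$$

**Proof** Let $\bar U'$ be the mean of the next $2^k$ terms. Passing from $k$ to $k+1$ decreases $\mathbb E\|\bar U\|^2$ by $\frac14\mathbb E\|\bar U-\bar U'\|^2$. So some $k<L$ has $\mathbb E\|\bar U-\bar U'\|^2\le4r/L$.

The function $\exp(-\|u-u'\|^2/\tau^2)$ is an inner product of unit feature vectors. By (8), its expectation at two independent copies of $\bar U$ is at least $1-4r/(L\tau^2)-8\alpha(1)$. Fix one copy at a suitable value $c$, and use $1-e^{-1}>1/2$. ■

**Proof [of Theorem 3]** Fix $\epsilon\le1/36$ and an integer $n_0$ with $\alpha(n_0)\le\min(\alpha_0,\epsilon/16)$. Steps 1 to 3 concern the subsampled sequence $(z_{n_0t})_t$. Put $L=\lfloor(1-2\gamma)\log_m\ell\rfloor$ and $L'=\lceil\log^2L\rceil$, and let $\ell$ be large.

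*Step 1: reduction to few coordinates.* Lemma 9 with $L$ levels gives $S_1=P_1+R_1$. Applied to the sequence of blocks of length $m^L$, with $L'$ levels, it gives $S_2=P_2+R_2$. Let $S=S_2S_1$. It is a contraction, and $\mathbb E\,S1\ge1-2\epsilon$.

Take an orthonormal basis $u_1,\dots,u_{r'}$ of the range of $P_2$. Extend it to an orthonormal basis $u_1,\dots,u_r$ of the sum of the ranges of $P_2$ and $S_2P_1$. Then $r'\le L'^2$ and $r\le2L^2$. Put $a_i=S^*u_i\in L^2(\rho)$. We have $\|a_i\|_2\le1$. For $i>r'$ we even have $\|a_i\|_2\le\|R_2\|$, which decays faster than every power of $L$.

Let $\mathsf P$ be the projection on the span of the $u_i$. Then

$$S\Phi=\sum_iu_i\int a_i\Phi\,d\rho+(I-\mathsf P)S_2R_1\Phi .$$

For the norm $(\mathbb E|\cdot|_q^2)^{1/2}$, the operator $S_2$ is a contraction and $\mathsf P$ has norm at most $r$. So the last term has norm at most $B\,\mathcal N_\ell(\Phi)$, where $B=C\ell^{4\gamma}\log^3\ell$.

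*Step 2: localizing these coordinates.* Apply Lemma 10 to $(u_1,\dots,u_{r'})$, evaluated on successive blocks of length $m^{L+L'}$, with $\tau=L^{-1/4}$. It gives $k<L$ and $c_1,\dots,c_{r'}$. Let $\bar u_i$ and $\hat S$ be the averages of $u_i$ and $S$ over $2^k$ such blocks. They involve $n=2^km^{L+L'}=o(\ell)$ examples. We regard $\hat S$ as a measure, dominated by the empirical measure of these examples.

Put $\tau_i=L^{-1/4}$ for $i\le r'$, and $c_i=0$, $\tau_i=L^2$ for $i>r'$. By Lemma 10 and Chebyshev's inequality, the event

$$\mathcal G=\{|\bar u_i-c_i|\le\tau_i\text{ for all }i\}$$

has probability at least $1-2\epsilon$. Let $\pi=\sum c_ia_i$ and $\xi=\sum(\bar u_i-c_i)a_i$. Define the signed measure $\hat R=\hat S-(\pi+\xi)\rho$. By Step 1,

$$\Big(\mathbb E\Big|\int\Phi\,d\hat R\Big|_q^2\Big)^{1/2}\le B\,\mathcal N_\ell(\Phi). \tag{10}$$

Let $F_1\subset Z$ be the set where $|a_i|\le L^{1/8}$ for $i\le r'$ and $|a_i|\le L^{-5}$ for $i>r'$. Then $\rho(F_1)\to1$, and

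$$\zeta=\sum_i\tau_i\sup_{F_1}|a_i|\to0 .$$

On $\mathcal G$ we have $|\xi|\le\zeta\le\sqrt\epsilon$ throughout $F_1$.

Let $F_0=F_1\cap\{\pi<1-2\sqrt\epsilon\}$. By (10) with $q=2$,

$$\rho(F_0)-4\epsilon\le\mathbb E\,1_{\mathcal G}\hat S(F_0)\le(1-\sqrt\epsilon)\rho(F_0)+o(1).$$

So the non-random set $F=F_1\setminus F_0$ has $\rho(F)\ge1-5\sqrt\epsilon$.

*Step 3: removing the random density.* Let $c_*=1-3\sqrt\epsilon$. On $\mathcal G$, the weight $\omega=c_*1_F/(\pi+\xi)$ takes values in $[0,1]$, and

$$\omega\hat S-c_*1_F\,\rho=\omega\hat R .$$

Expand $\omega=c_*1_F\sum_{j\ge0}(-\xi)^j\pi^{-j-1}$, a uniformly convergent series, and expand each $\xi^j$ into monomials in the $a_i$. The random coefficient of $a_{i_1}\cdots a_{i_j}$ is at most $\tau_{i_1}\cdots\tau_{i_j}$ in modulus. The remaining multiplier $1_F\pi^{-j-1}a_{i_1}\cdots a_{i_j}$ is not random, so (10) applies to its product with $\Phi$. Since $\pi\ge1/2$ on $F$,

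$$\Big(\mathbb E\,1_{\mathcal G}\Big|\int\omega\Phi\,d\hat R\Big|_q^2\Big)^{1/2}\le B\,\mathcal N_\ell(1_F\Phi)\sum_{j\ge0}2^{j+1}\zeta^j\le4B\,\mathcal N_\ell(1_F\Phi). \tag{11}$$

*Step 4: the whole sample.* The set $\{1,\dots,\ell\}$ contains $H=n_0\lfloor\ell/(n_0n)\rfloor$ disjoint progressions of step $n_0$ and length $n$, and $Hn/\ell\to1$. Carry out Steps 1 to 3 on each. Let $H'$ be the number of progressions on which $\mathcal G$ holds. The event $\Omega_\ell=\{H'\ge(1-\sqrt\epsilon)H\}$ has probability at least $1-2\sqrt\epsilon$.

Put $c'=(1-\sqrt\epsilon)Hn/\ell$ and $\sigma_\ell=c'c_*1_F\,\rho$. On $\Omega_\ell$, let $\hat\sigma_\ell$ be $c'$ times the average of $\omega\hat S$ over these $H'$ progressions. Off $\Omega_\ell$, let $\hat\sigma_\ell=0$.

On $\Omega_\ell$ we have $c'/H'\le n/\ell\le1/H$. Hence $\hat\sigma_\ell\le\rho_{\mathbf z}$. By Minkowski's inequality, the left side of (1) is at most the right side of (11). Since $c'c_*\ge1/3$, this gives (1) with $\ell^{5\gamma}$ for all large $\ell$.

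Finally, let $\epsilon$ tend to zero slowly enough with $\ell$. For the finitely many remaining $\ell$, take both measures equal to zero. ■

### A.4 Consistency

**Proof [of Theorem 4]** Choose $\gamma$ and $p$ with $\gamma+1/p<(1-b)/2$. Take $\sigma=\sigma_\ell$ and $\hat\sigma=\hat\sigma_\ell$ from Theorem 3. Constants now depend on the loss and on $\kappa$.

By clipping, $J_\sigma(f^\lambda_\sigma)\ge I^*-C(1-\sigma(Z))$. Also $J_\sigma(f^\lambda_\sigma)\le I[f]+\lambda\|f\|_{\mathcal H}^2$ for every $f\in\mathcal H$. Hence $J_\sigma(f_\sigma^\lambda)\to I^*$.

The loss satisfies $V(t,y)\ge\mu t^2/2-C$, and its subgradients are bounded by $C(1+|t|)$. So $f^\lambda_\sigma$ and $h$ are bounded in $L^2(\sigma)$. Since $\|f_\sigma^\lambda\|_\infty^2\le C/\lambda$, we also have $\int V(f_\sigma^\lambda,y)^2d\sigma\le C/\lambda$. By (2),

$$\mathbb E\,1_{\Omega_\ell}(\delta_0^2+\delta_1^2)\le C\ell^{2\gamma-1}/\lambda\to0 .$$

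For $\delta_2$, take $\Phi=\tilde K_x\otimes\tilde K_x$ with $\tilde K_x=(T+\lambda)^{-1/2}K_x$, and put $Q=\kappa^2/\lambda$. Then $|\Phi|_p\le Q$ and $\Phi^2\le Q\Phi$. Moreover $\int\Phi\,d\sigma$ has norm at most $1$ and trace at most $Q$. So (1) gives

$$(\mathbb E\,1_{\Omega_\ell}\delta_2^2)^{1/2}\le\ell^\gamma\big(Q^{1/p}\sqrt{Q/\ell}+\ell^{1/p}Q/\ell\big)\to0 .$$

For fixed $f$, the ergodic theorem gives $J_{\rho_{\mathbf z}}(f)\to I[f]$, and $I[f]$ can be taken arbitrarily close to $I^*$. Theorem 2 now shows that $\|f^\lambda_{\mathbf z}-f_\sigma^\lambda\|_{L^2(\sigma)}\to0$ in probability. By the bound on the subgradients, $\int V(f_{\mathbf z}^\lambda,y)\,d\sigma\le I^*+o_{\mathbf P}(1)$. After clipping, the measure $\rho-\sigma$ contributes at most $C(1-\sigma(Z))\to0$. ■

**Proof [of Proposition 5]** We use the polynomial lifting of Shalev-Shwartz et al. (2011). The estimator lies in the ball $\|f\|_{\mathcal H}\le\lambda^{-1/2}$, on which $|f|\le r=\kappa\lambda^{-1/2}=o(\log\ell)$. The hinge loss of $\bar f$ is $\phi(yf(x))$, where $\phi(t)=\min(2,(1-t)_+)$.

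Fix $\epsilon\in(0,1)$. By Jackson's theorem, a polynomial $P$ of degree $k=O(r/\epsilon)$ approximates $\phi(r\,\cdot)$ within $\epsilon$ on $[-1,1]$. Being bounded by $3$ there, it has coefficients of size $e^{O(k)}=\ell^{o(1)}$. So $P(yf(x)/r)$ is a linear functional, of norm $\ell^{o(1)}$, of

$$\xi(x,y)=\bigoplus_{j\le k}(yK_x/\kappa)^{\otimes j},\qquad\|\xi\|^2\le k+1 .$$

Apply (2) with $\gamma=1/4$. Since $\phi$ is bounded and the discarded masses vanish, uniformly on the ball we have

$$\Big|\int\phi(yf(x))\,d(\rho_{\mathbf z}-\rho)\Big|\le2\epsilon+o_{\mathbf P}(1).$$

Hence $I[\bar f^\lambda_{\mathbf z}]\le J_{\rho_{\mathbf z}}(f)+2\epsilon+o_{\mathbf P}(1)$ for every fixed $f\in\mathcal H$. The ergodic theorem and universality complete the proof. ■
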